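\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,algoruled,noend,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\title{Resampling Beats Reweighting:\\ The Generalization Error of Sampled Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A boosting algorithm can give its weak learner the whole reweighted training set, or only a small sample drawn according to the weights. AdaBoost does the former. With $n$ examples, advantage $\gamma$ and a base class of VC-dimension $d$, its worst-case error exceeds the optimal $d/(\gamma^2n)$ by a factor $\ln(\gamma^2n/d)$. The same factor appears in the best known bound for Sampled Boosting, the resampling algorithm of da Cunha, Larsen and Ritzert.

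We prove that resampling does better. Sampled Boosting, unchanged, has error $O((d/\gamma^2+d\ln(n)/\gamma)\ln(1/\gamma)/n)$. For base classes with at most $2^d$ hypotheses, its overhead is only $O(\ln\ln n+\ln(1/\gamma))$, which is exponentially smaller than that of AdaBoost as a function of $n$. The second bound is tight when the weak learner may remember its earlier queries. The first is tight up to factors logarithmic in $1/\gamma$ and $\ln n$, even for deterministic weak learners without memory. Both follow from a new margin bound for randomized compression schemes, in which the size of the scheme appears only inside a logarithm.
\end{abstract}

\section{Introduction}
Boosting builds an accurate classifier out of many inaccurate ones. Given a training set $S$ of $n$ examples from $\cX\times\{-1,1\}$, AdaBoost~\citep{FS97} maintains weights on the examples and repeatedly asks a base learner for a hypothesis that does well under the current weights. It then returns a \emph{voting classifier}, the sign of a convex combination $f$ of these hypotheses.

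There are two classic ways to pass the weights to the base learner~\citep{FS96}. In boosting by \emph{reweighting}, the base learner receives all of $S$ together with the weights. In boosting by \emph{resampling}, it receives a random sample drawn according to the weights. We show that this choice changes the worst-case generalization error.

\paragraph{Weak-to-Strong Learning.}
A $\gamma$-weak learner $\cW$, for $0<\gamma\le1/2$, receives a distribution over training examples and returns a hypothesis from a class $\cH$ whose error under that distribution is at most $1/2-\gamma$. Let $d\ge1$ be an upper bound on the VC-dimension of $\cH$. For a data distribution $\cD$, write $R_\cD(f)=\Pr_{(x,y)\sim\cD}[yf(x)\le0]$. \citet{LR22} showed that the optimal error from $n$ examples, at constant confidence, is $\Theta(d/(\gamma^2n))$. They attain it with a majority of many separately trained voting classifiers.

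A single run of AdaBoost is worse. Its worst-case error is
\begin{equation}\label{eq:ada}
\Theta\left(\frac{d\ln(\gamma^2n/d)}{\gamma^2n}\right).
\end{equation}
The upper bound is due to \citet{H26} and holds for every voting classifier with margins $\Omega(\gamma)$. The lower bound is due to \citet{HLR23}. It holds for small $\gamma$, for $d=\Omega(\ln(1/\gamma))$ and for $n$ up to doubly exponential in $d$, and it uses a finite class of $2^{O(d)}$ hypotheses.

That lower bound relies on the weak learner seeing the whole training set. \citet{dCLR25} observed that resampling escapes the argument, and they proposed Algorithm~\ref{alg}. They proved an error bound of order $(d+\ln(1/\gamma))\ln(n)/(\gamma^4n)$ and asked whether their analysis is tight. The algorithm has large margins, so the best known bound for it is now the one in Eq.~\eqref{eq:ada}. It has thus remained open whether resampling brings any statistical benefit.

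\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Training set $S$ of at most $n$ examples, $\gamma$-weak learner $\cW$, failure probability $\delta$.}
$\alpha\gets\frac12\ln\frac{1+\gamma}{1-\gamma}$,\quad $m\gets\lceil a\gamma^{-2}(d+\ln(1/\gamma))\rceil$,\quad $K\gets\lceil32(\gamma^{-2}\ln(n/\delta)+1)\rceil$\;
\For{$k=1,\dots,K$}{
Give each $(x,y)\in S$ the weight $w_k(x,y)=\exp(-\alpha y\sum_{j<k}h_j(x))$\;
Draw a sequence $S_k$ of $m$ independent examples from $S$, with probabilities proportional to $w_k$\;
Let $h_k$ be the output of $\cW$ on the uniform distribution over $S_k$\;
}
\Return{$f=\frac1K\sum_{k=1}^Kh_k$}
\caption{Sampled Boosting~\citep{dCLR25}. Here $a\ge1$ is a large universal constant.}\label{alg}
\end{algorithm}

\paragraph{Contribution I: The Error of Sampled Boosting.}
Our main result is that Algorithm~\ref{alg} goes below Eq.~\eqref{eq:ada}. The weak learner may be randomized. It may also have \emph{memory}, meaning that its answer may depend on its earlier queries.

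\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for every $\cD$, every $\gamma$-weak learner, every $n\ge3$ and every $\delta\in[1/n,1/2]$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} on $S\sim\cD^n$ satisfies
\[
R_\cD(f)\le C\left(\frac d{\gamma^2}+\frac{d\ln n}{\gamma}\right)\frac{\ln(1/\gamma)}n.
\]
If $|\cH|\le2^d$, then with probability at least $1-\delta$ it satisfies
\[
R_\cD(f)\le C\left(\frac{d\ln(\gamma^{-1}\ln n)}{\gamma^2n}+\frac{\ln(1/\delta)}n\right).
\]
\end{theorem}

For finite classes, such as bounded-size decision trees over binned features, resampling thus replaces the factor $\ln n$ by $\ln\ln n$. For general VC classes, it moves the factor $\ln n$ from the $\gamma^{-2}$ term to a $\gamma^{-1}$ term. In particular, the overhead is $O(\ln(1/\gamma))$ for all $n\le e^{1/\gamma}$.

The shape of these bounds is not an artifact of the analysis.

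\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following holds for $\gamma\le1/C$, $d\ge C$, $n\ge(d/\gamma)^C$ and $\delta\in[1/n,1/2]$. Let $\lambda=\ln(\gamma^{-1}\ln n)$, and let $f$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(a)] If $d\ge C\lambda$, there are a distribution $\cD$, a class with $|\cH|\le2^d$, and a $\gamma$-weak learner with memory for which $R_\cD(f)=\Omega\big(d\lambda/(\gamma^2n)\big)$ with probability at least $1/2$.
\item[(b)] There are a distribution $\cD$, a class of VC-dimension at most $d$, and a deterministic $\gamma$-weak learner without memory for which $R_\cD(f)=\Omega\big(d\ln(n)/(\gamma\lambda n)\big)$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem~\ref{thm:main} up to a constant for finite classes, and also for VC classes when $n\le e^{1/\gamma}$. Part (b) shows that the term $d\ln(n)/\gamma$ is necessary, up to a gap of $\lambda\ln(1/\gamma)$ that we leave open. In particular, Sampled Boosting is not an optimal weak-to-strong learner.

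\subsection{Sample Compression Schemes}
A compression scheme~\citep{LW86} describes the output of a learner by a few training examples. \citet{BHMZ20} showed that a consistent scheme of size $s$ has error $O(s/n)$ if it is \emph{stable}, that is, unaffected by deleting unused examples. \citet{dCLR25} extended this to randomized schemes. Algorithm~\ref{alg} uses up to $s=mK$ examples, which is the source of their factor $\gamma^{-4}\ln n$.

We use the following formulation. A \emph{randomized compression scheme of size $s$} assigns to each nonempty training sequence $S$ of length at most $n$ a distribution $P_S$ over nonempty finite sequences $T$. Each such $T$ has at most $s$ distinct entries, and all of them occur in $S$. We write $T\sqsubseteq S$ for the latter condition. A fixed reconstruction map $\rho$ turns $T$ into a predictor. We call the scheme \emph{monotone} if
\begin{equation}\label{eq:mono}
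P_S(T)\le P_{S'}(T)\qquad\text{whenever $S'$ is a subsequence of $S$ and $T\sqsubseteq S'$.}
\end{equation}
The stability condition of \citet{dCLR25} asks that $P_{S'}$ equal $P_S$ conditioned on $T\sqsubseteq S'$. It implies monotonicity.

\paragraph{Contribution II: A Margin Bound for Monotone Compression.}
We show that when the output has large margins, the size of the scheme matters only logarithmically.

\begin{theorem}\label{thm:general}
There is a universal constant $C$ such that the following holds. Let $n\ge2$, $\theta\in(0,1]$ and $\delta\in(0,1)$. Consider a monotone scheme of size $s$ whose reconstruction map takes values in $\conv(\cH)$. Put
\begin{equation}\label{eq:M}
M=\frac d{\theta^2}+\frac{d\ln n}\theta\quad\text{in general,}\qquad\text{or}\qquad M=\frac d{\theta^2}\quad\text{if }|\cH|\le2^d.
\end{equation}
Draw $S\sim\cD^n$ and $T\sim P_S$, and let $f=\rho(T)$. With probability at least $1-\delta$, if $yf(x)\ge\theta$ for all $(x,y)\in S$, then
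\[
R_\cD(f)\le C\cdot\frac{M\ln(2+s/M)+\ln(1/\delta)}n.
\]
\end{theorem}

For a finite class, this is the usual margin bound with the sample size inside the logarithm replaced by the compression size. The theorem applies to any algorithm that reads its data only through $s$ adaptively weighted random draws (Lemma~\ref{lem:mono}).

\subsection{Main Ideas in the Analysis}
The logarithm in Eq.~\eqref{eq:ada} comes from holes in the training set. There are regions of mass about $\ln(n)/n$ that contain no training example, and a weak learner that sees all of $S$ can steer the vote to be wrong on them. Under resampling, the weak learner has to search for such holes, and it has only $s$ draws to do so.

To turn this into a proof, suppose we could guess in advance a region $A$ that contains many of the errors of $f$ and none of the examples in $T$. By Eq.~\eqref{eq:mono}, the scheme is at least as likely to output $T$ when we delete $A$ from its input. After the deletion it knows essentially nothing about the data in $A$, so it is very unlikely to find a hole there. We pay only for the probability of guessing $A$. Uniform convergence must separate the errors from all $n$ training examples, whereas $A$ need only separate them from $T$. This is why $\ln(n/M)$ becomes $\ln(s/M)$.

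For finite classes we guess $A$ from a random sparsification of $f$. For VC classes the same approach costs $d\ln(n)/\theta^2$, since each of $\theta^{-2}$ hypotheses has $n^{O(d)}$ possible behaviors. A net of $\cH$ would be cheaper, but it has to be accurate on the errors of $f$ and on $T$, which we do not know in advance. We therefore also guess a measure under which to build the nets. Starting from the uniform measure, we increase the weight of any region where the nets fail on a $\theta$ fraction of the relevant points. Describing such a region with $O(di)$ bits reveals $\Omega(\theta i)$ bits about a random relevant point. There are only $O(\ln n)$ bits to reveal, so the whole measure costs $O(d\ln(n)/\theta)$.

\subsection{Other Related Work}
Margin bounds for voting classifiers, and their proof by random sparsification, go back to \citet{SFBL98}. The lower bounds of \citet{GKLMN19} show that a bound valid for all large-margin voting classifiers must contain a logarithm of the sample size. Theorem~\ref{thm:general} avoids them by using how the classifier was found. Our proof of Theorem~\ref{thm:lower}(a) borrows the use of random hypothesis sets from that work and from \citet{HLR23}.

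Optimal rates are known for algorithms that take a further majority over several runs of boosting~\citep{LR22,L23}. \citet{dCLZ26} recently refined these rates for specific base classes using the $\gamma$-VC dimension. Our results concern one run and its single vote.

The proof of Lemma~\ref{lem:cover} combines familiar tools: chaining over the nets of \citet{H95}, sampling each level of a chain at its own rate as in multilevel Monte Carlo~\citep{G08}, and iterative reweighting of points as in \citet{C95}. The object it constructs is related to the representations of concept classes used in private learning~\citep{BNS13}. We are not aware of an earlier bound of the form $d/\theta^2+d\ln(n)/\theta$ for such an object.

\subsection{Preliminaries}
The \emph{margin} of $f$ on $(x,y)$ is $yf(x)$. Our upper bounds count a zero margin as an error, and our lower bounds produce strictly negative margins. We make the usual measurability assumptions. In the upper bounds we assume that all examples are distinct. As in \citet{dCLR25}, this is arranged by attaching to each point a uniform tag in $[0,1]$ that the hypotheses and the weak learner ignore. Note that $\tanh\alpha=\gamma$, $\gamma\le\alpha\le2\gamma$ and $e^{2\alpha}\le3$.

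We use three standard facts about a class $\cH$ of VC-dimension at most $d$.
\begin{enumerate}
\item[(F1)] It has at most $(N+1)^d$ restrictions to any $N$ points~\citep{S72}.
\item[(F2)] For every distribution $\mu$ and $\varepsilon\in(0,1]$, it has a subset of size at most $e(d+1)(2e/\varepsilon)^d$ such that every $h\in\cH$ differs from some member of the subset on $\mu$-mass at most $\varepsilon$~\citep{H95}.
\item[(F3)] With probability $1-\beta$, a sample of size $O((d+\ln(1/\beta))/\varepsilon^2)$ estimates the errors of all $h\in\cH$ to within $\varepsilon$~\citep{T94,LLS01}.
\end{enumerate}

\section{Generalization via Monotone Compression}
In this section we prove Theorem~\ref{thm:general}. The class $\cH$ enters only through the following lemma, which we prove in Section~\ref{sec:cover}.

\begin{lemma}\label{lem:cover}
Let $X$ be a set of $2n$ points, let $\eta\in(0,1/2]$, and let $M$ be as in Eq.~\eqref{eq:M}. There is a set $\cG$ of real functions on $X$ with $\ln|\cG|=O(M\ln(1/\eta))$ that has the following property. For every $f\in\conv(\cH)$ there is a distribution over $g\in\cG$ such that
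\[
\Pr_g\big[|g(x)-f(x)|\ge\theta/2\big]\le\eta\qquad\text{for every }x\in X.
\]
\end{lemma}

\subsection{Guessing a Region to Delete}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\eta=M/(100(M+s))$, and let $\Lambda=O(M\ln(2+s/M))$ be the bound on $\ln|\cG|$ from Lemma~\ref{lem:cover}. Put $r=\lceil M+30(\Lambda+\ln(8/\delta))\rceil$. Since $r\ge M$, we have $\eta(r+s)\le r/100$. Let $\mathcal B$ be the event that $f$ has margins at least $\theta$ on $S$ and $R_\cD(f)>2r/n$. It suffices to show that $\Pr[\mathcal B]\le\delta$.

\emph{Symmetrization.} Draw $U\sim\cD^{2n}$ and let $S$ be a uniformly random subsequence of $U$ of length $n$. The other $n$ examples are independent of $(S,T)$. Given $\mathcal B$, a Chernoff bound shows that at least $r$ of them have margin at most $0$, except with probability $e^{-r/4}\le1/2$.

For fixed $U$, call $T\sqsubseteq U$ \emph{dangerous} if it has at most $s$ distinct entries, $\rho(T)$ has margin at least $\theta$ on all of them, and $\rho(T)$ has margin at most $0$ on at least $r$ examples of $U$. Let $E_T$ consist of the first $r$ such examples. Then
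\begin{equation}\label{eq:sym}
\Pr[\mathcal B]\le2\sup_U\ \E_S\sum_{T\text{ dangerous}}P_S(T)\,\one[S\cap E_T=\emptyset].
\end{equation}
From now on $U$ is fixed, and $\cG$ is the set given by Lemma~\ref{lem:cover} for its points.

\emph{A random region.} Say that $A\subseteq U$ \emph{isolates} a dangerous $T$ if $A$ contains no entry of $T$ and $|A\cap E_T|\ge r/3$. For $g\in\cG$, let $A_g=\{(x,y)\in U:yg(x)<\theta/2\}$. Choose a random $A$, independently of $S$, by picking $g\in\cG$ uniformly and then keeping each element of $A_g$ independently with probability $1/2$.

Fix a dangerous $T$. An element of $E_T$ can lie outside $A_g$, or an entry of $T$ inside $A_g$, only at a point where $|g-\rho(T)|\ge\theta/2$. Under the distribution that Lemma~\ref{lem:cover} gives for $\rho(T)$, the expected number of such examples is at most $\eta(r+s)\le r/100$. Hence some $g\in\cG$ has at most $r/100$ of them.

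If this $g$ is picked, then $A$ avoids $T$ with probability at least $2^{-r/100}$. Independently, $A$ keeps at least half of $A_g\cap E_T$ with probability at least $1/2$. Therefore
\begin{equation}\label{eq:guess}
\Pr_A[A\text{ isolates }T]\ge e^{-\Lambda}\,2^{-1-r/100}.
\end{equation}

\emph{Deleting the region.} We claim that every fixed $A\subseteq U$ satisfies
\begin{equation}\label{eq:delete}
\E_S\sum_{T:\,A\text{ isolates }T}P_S(T)\,\one[S\cap E_T=\emptyset]\le2e^{-r/24}.
\end{equation}
We may assume $|A|\ge r/3$, since otherwise the sum is empty. Every nonzero term has $T\sqsubseteq S\setminus A$. By monotonicity, the sum is thus at most
\[
\sum_{T:\,A\text{ isolates }T}P_{S\setminus A}(T)\,\one[S\cap A\cap E_T=\emptyset],
\]
which we read as $0$ if $S\setminus A$ is empty.

Condition on $S\setminus A$. The coefficients $P_{S\setminus A}(T)$ are now fixed and sum to at most $1$. The set $S\cap A$ is a uniformly random subset of $A$ of a fixed size $j$. If $j\ge|A|/4$, then it misses any given $r/3$ or more elements of $A$ with probability at most $(3/4)^{r/3}\le e^{-r/24}$. By Hoeffding's inequality for sampling without replacement, $j<|A|/4$ has probability at most $e^{-|A|/8}\le e^{-r/24}$. This proves Eq.~\eqref{eq:delete}.

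Finally, average Eq.~\eqref{eq:delete} over the random $A$ and use Eqs.~\eqref{eq:sym} and~\eqref{eq:guess}. This gives
\[
\Pr[\mathcal B]\le2\cdot e^{\Lambda}2^{1+r/100}\cdot2e^{-r/24}\le8e^{\Lambda-r/30}\le\delta.\qedhere
\]
\end{proof}

\subsection{Approximating Voting Classifiers}\label{sec:cover}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
It suffices to find a set $\cG_0$ with $\ln|\cG_0|=O(M)$ such that, for every $f\in\conv(\cH)$ and every distribution $\nu$ on $X$,
\begin{equation}\label{eq:base}
\min_{g\in\cG_0}\ \E_{x\sim\nu}(g(x)-f(x))^2\le\theta^2/16.
\end{equation}
Indeed, the minimizer has $|g-f|\ge\theta/2$ on $\nu$-mass at most $1/4$. By the minimax theorem, each $f$ then has a distribution over $\cG_0$ under which $|g(x)-f(x)|\ge\theta/2$ has probability at most $1/4$ at every $x$. By Hoeffding's inequality, the pointwise median of $t$ independent draws fails at $x$ with probability at most $e^{-t/8}$. So we take the smallest odd $t\ge8\ln(1/\eta)$ and let $\cG$ consist of all medians of $t$ members of $\cG_0$.

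Write $f=\E_{h\sim Q}h$ for a distribution $Q$ on $\cH$. If $|\cH|\le2^d$, let $\cG_0$ consist of all averages of $\lceil16/\theta^2\rceil$ hypotheses. The average of that many draws from $Q$ has mean $f(x)$ and variance at most $\theta^2/16$ at every $x$. This gives Eq.~\eqref{eq:base}. The rest of the proof treats general $\cH$, which we identify with its restriction to $X$.

\emph{Nets and links.} Let $I$ be the smallest power of two that is at least $\log_2(2n)$. The \emph{scales} are $i\in\{1,2,4,\dots,I\}$. For each distribution $\mu$ on $X$ and each scale $i<I$, fix once and for all a net as in (F2) with $\varepsilon=2^{-i}$, together with a map $\pi_i$ that sends each $h$ to a nearest member of the net. Put $\pi_I(h)=h$ and $\pi_{1/2}(h)=0$. The \emph{link} of $h$ at scale $i$ is $\partial_ih=\pi_i(h)-\pi_{i/2}(h)$, and we denote its support by $\Delta_i(h)$. Then
\[
h=\sum_i\partial_ih,\qquad|\partial_ih|\le2,\qquad\mu(\Delta_i(h))\le2\cdot2^{-i/2}.
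\]
By (F1) and (F2), for each $\mu$ there are at most $e^{c_1di}$ distinct links at scale $i$, where $c_1$ is a universal constant.

\emph{Choosing the measure.} Let $p_i=\theta+24\cdot2^{-i/4}$. Say that $\mu$ \emph{fits} $\nu$ if the links defined by $\mu$ satisfy $\nu(\Delta_i(h))\le p_i$ for all $h$ and $i$. We show that there is a family of $\exp(O(d\ln(n)/\theta))$ measures that contains a fitting measure for every $\nu$.

Given $\nu$, start with $\mu$ uniform on $X$. As long as $\mu$ does not fit $\nu$, choose $i$ and $\Delta=\Delta_i(h)$ with $\nu(\Delta)>p_i$. Multiply $\mu$ by $2^{i/4}$ on $\Delta$ and renormalize. The normalizing constant $Z$ is at most $1+2\cdot2^{-i/4}$, so $\log_2Z\le3\cdot2^{-i/4}\le p_i/8$. The potential $\E_{x\sim\nu}\log_2(1/\mu(x))$ therefore drops by at least
\[
\frac{ip_i}4-\frac{p_i}8\ge\frac{i\theta}8.
\]
The potential starts at $\log_2(2n)$ and is never negative. So the process stops, and the scales used in its updates sum to at most $B=8\log_2(2n)/\theta$.

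The final $\mu$ is determined by the sequence of scales and links that were chosen. There are at most $2^b$ sequences of scales with sum $b$, and each allows at most $e^{c_1db}$ sequences of links. Over all $\nu$, the process thus has at most $\sum_{b\le B}2^be^{c_1db}=\exp(O(d\ln(n)/\theta))$ outcomes. These form our family.

\emph{Sampling the links.} For a large constant $c_2$, put
\[
t_i=\left\lceil c_2\left(\frac{2^{-i/8}}{\theta^2}+\frac{\sqrt{I/i}}{\theta}\right)\right\rceil.
\]
Let $\cG_0$ contain all functions obtained by choosing $\mu$ from the family, averaging $t_i$ of its links at each scale $i$, and adding these averages. Since the scales are powers of two,
\[
\ln|\cG_0|\le O\left(\frac{d\ln n}\theta\right)+c_1d\sum_iit_i
=O\left(\frac{d\ln n}\theta+\frac d{\theta^2}\sum_ii2^{-i/8}+\frac d\theta\sum_i\sqrt{iI}\right)=O(M).
\]

Given $f$ and $\nu$, choose a $\mu$ in the family that fits $\nu$. Draw independent $h_{i,j}\sim Q$ and put $g=\sum_it_i^{-1}\sum_{j\le t_i}\partial_ih_{i,j}$. Then $g\in\cG_0$ and $\E g=f$. Adding the variances gives
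\[
\E_g\,\E_{x\sim\nu}(g(x)-f(x))^2\le\sum_i\frac{4p_i}{t_i}\le\frac{4\theta^2}{c_2}\sum_i\left(\sqrt{i/I}+24\cdot2^{-i/8}\right)\le\frac{\theta^2}{16}
\]
for large enough $c_2$. Some outcome $g$ therefore satisfies Eq.~\eqref{eq:base}.
\end{proof}

\section{Boosting via Monotone Compression}
We now derive Theorem~\ref{thm:main}. We fix the random coins of $\cW$ throughout, so that $h_k$ is a function of $S_1,\dots,S_k$.

\subsection{The Compression Scheme}
\begin{lemma}\label{lem:mono}
Suppose that an algorithm draws $z_1,\dots,z_s$ from $S$ one at a time. Suppose that $z_t$ is drawn with probability proportional to a positive weight function $v_t$ on examples, which is determined by $z_1,\dots,z_{t-1}$. Then the law of $T=(z_1,\dots,z_s)$ defines a monotone scheme of size $s$.
\end{lemma}
\begin{proof}
For $T\sqsubseteq S$ we have $P_S(T)=\prod_tv_t(z_t)/\sum_{z\in S}v_t(z)$, where every $v_t$ is determined by $T$. Passing to a subsequence $S'$ with $T\sqsubseteq S'$ keeps the numerators and does not increase the denominators.
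\end{proof}

Algorithm~\ref{alg} has this form with $s=mK$. Its output is a function of $T=S_1\circ\dots\circ S_K$.\footnote{We use only the inequality~\eqref{eq:mono}. The equality in the stability condition of \citet{dCLR25} can fail for Algorithm~\ref{alg}, because conditioning on later draws also changes the law of earlier ones.}

\subsection{Large Margins}
The next lemma is, up to constants, Lemma~3.1 of \citet{dCLR25}. We include a proof to make clear that it allows memory.

\begin{lemma}\label{lem:margin}
Let $\delta\le1/2$. For every $S$, with probability at least $1-\delta/2$, the output of Algorithm~\ref{alg} has margin at least $\gamma/16$ on all of $S$.
\end{lemma}
\begin{proof}
Let $W_k=\sum_{z\in S}w_k(z)$ and condition on the first $k-1$ rounds. By (F3), except with probability $\gamma^2/8$, the sample $S_k$ estimates the $w_k$-weighted error of every $h\in\cH$ to within $\gamma/2$. In that case $h_k$ has weighted error at most $1/2-\gamma/2$, however it was chosen. Then $W_{k+1}/W_k\le\cosh\alpha-\gamma\sinh\alpha=\sqrt{1-\gamma^2}$. In all cases $W_{k+1}/W_k\le2$. The expected ratio is thus at most $1-\gamma^2/4$, and $\E W_{K+1}\le ne^{-\gamma^2K/4}$.

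A margin below $\gamma/16$ forces $W_{K+1}\ge e^{-\alpha\gamma K/16}\ge e^{-\gamma^2K/8}$. By Markov's inequality, this has probability at most $ne^{-\gamma^2K/8}\le n(\delta/n)^4\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:mono} and~\ref{lem:margin} with Theorem~\ref{thm:general}, using $\theta=\gamma/16$ and failure probability $\delta/2$. Since $\delta\ge1/n$, we have $s=mK=O(d\gamma^{-5}\ln n)$. For general $\cH$ this gives $s/M=O(\gamma^{-4})$, and $\ln(1/\delta)\le M$. For $|\cH|\le2^d$ it gives $s/M=O(\gamma^{-3}\ln n)$. The two bounds follow.
\end{proof}

\section{Lower Bounds}
In this section we prove Theorem~\ref{thm:lower}. In both constructions every label is $+1$, so a hypothesis is a valid answer to a query exactly when its mean is at least $2\gamma$. All probability mass not assigned explicitly sits on one point $x_*$, where every hypothesis equals $+1$. Points may now occur several times in $S$. By choosing $C$ large, we may assume that $n$, $\lambda$ and $\ln(n)/\lambda$ exceed any given constant.

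\subsection{Finite Hypothesis Sets}
Here the weak learner raises the weight of a small pool of points, watches which of them are drawn, and then steers the vote against those that are not.

We need two anti-concentration facts, valid for $\gamma\le1/5$. First, let $Y$ be a linear combination of independent signs with means in $[-2\gamma,2\gamma]$, minus its expectation. Then $\E Y^4\le3(\E Y^2)^2$. Unless $Y$ is identically zero, the Cauchy--Schwarz and H\"older inequalities give
\begin{equation}\label{eq:anti1}
\Pr[Y\ge0]\ge\frac{(\E|Y|)^2}{4\E Y^2}\ge\frac{(\E Y^2)^2}{4\E Y^4}\ge\frac1{12},
\end{equation}
and the conclusion is trivial otherwise. Second, independent signs $\xi_1,\dots,\xi_t$ of mean $2\gamma$ satisfy
\begin{equation}\label{eq:anti2}
\Pr\Big[\sum_j\xi_j\le-2\gamma t\Big]\ge e^{-20\gamma^2t}/144.
\end{equation}
Indeed, if the means are changed to $-2\gamma$, this event has probability at least $1/12$ by Eq.~\eqref{eq:anti1}. The likelihood ratio of the change has second moment at most $(1+20\gamma^2)^t$, so Eq.~\eqref{eq:anti2} follows from Cauchy--Schwarz.

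\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $b=\lfloor d/(100\gamma^2)\rfloor$. The \emph{pool} consists of $u=\lceil4be^{\lambda/2}\rceil$ points of mass $\lambda/(2n)$ each. Its total mass $p$ lies in $[1/n,1/100]$. A pool point that does not occur in $S$ is a \emph{hole}.

The class $\cH$ contains the constant $+1$ and the hypothesis $h_-$ that is $-1$ on the whole pool. For each $k\le K$ it also contains a batch $\cH_k$ of $\lceil2000Ke^{20\gamma^2b}\rceil$ random hypotheses, whose values on the pool are independent signs of mean $2\gamma$. Since $\ln K=O(\lambda)$ and $d\ge C\lambda$, we have $|\cH|\le2^d$.

The weak learner works in three phases. Whenever the prescribed hypothesis does not exist or is not valid, it returns the constant $+1$.
\begin{enumerate}
\item It returns $h_-$ for $K_1$ rounds, where $K_1$ is the largest integer with $pe^{2\alpha K_1}\le1/100$.
\item It returns the constant $+1$ for $K_2=\lceil e^\lambda\rceil$ rounds. It then lets $F$ be the first $b$ pool points not drawn in this phase, or all of them if there are fewer.
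\item In each later round $k$, let $F_k$ be the set of points of $F$ that do not occur in $S_k$. It returns the first $h\in\cH_k$ that is valid for $S_k$ and satisfies $\sum_{x\in F_k}h(x)\le-2\gamma|F_k|$.
\end{enumerate}
Note that $K_1\le\ln(n)/(2\gamma)$, so $K_1+K_2\le3e^\lambda\le\gamma K/10$.

\emph{The set $F$ contains many holes.} Each pool point is a hole with probability at least $e^{-\lambda/2}/2$, and these events are pairwise negatively correlated. By the Chebyshev and Chernoff inequalities, with probability $0.99$ there are at least $b$ holes and at most $2pn$ training examples in the pool. Assume this. Then $|F|=b$.

During the first phase the pool holds at most a $1/25$ fraction of the weight. So, except with probability $K_1e^{-m/12}\le0.01$, at most a quarter of each sample comes from the pool, and $h_-$ is always valid. Assume this too.

The relative weights do not change in the second phase, and $pe^{2\alpha K_1}\ge1/300$. Each draw therefore hits a given training example in the pool with probability at least $e^{2\alpha K_1}/(2n)\ge1/(300u\lambda)$. There are $mK_2\ge be^\lambda$ draws. The expected number of pool points that occur in $S$ but are not drawn is thus at most
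\[
5be^{\lambda/2}\exp\left(-\frac{e^{\lambda/2}}{1500\lambda}\right)\le\frac b{200}.
\]
By Markov's inequality, $F$ contains at least $b/2$ holes with probability $0.99$.

\emph{Most of these holes are misclassified.} In a round $k$ of the third phase, the batch $\cH_k$ is independent of $S$, of the earlier rounds and of $S_k$. The two requirements on $h$ concern disjoint sets of points. By Eqs.~\eqref{eq:anti1} and~\eqref{eq:anti2}, each member of the batch meets both with probability at least $e^{-20\gamma^2b}/1728$. Some member does so except with probability $e^{-K}$.

Given that one does, the values of $h_k$ on $F_k$ are exchangeable. Every hole $x\in F$ lies in $F_k$, so the conditional expectation of $h_k(x)$ is at most $-2\gamma+2e^{-K}\le-\gamma$. The phase has at least $K/2$ rounds. By Azuma's inequality, its values at $x$ sum to at most $-\gamma K/4$, except with probability $e^{-\gamma^2K/128}\le n^{-1/4}$. The first two phases add at most $\gamma K/10$, so in that case $f(x)<0$.

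By Markov's inequality and a union bound over the events above, at least $b/4$ holes are misclassified with probability at least $0.9$. The error is then at least $b\lambda/(8n)$. By averaging, some fixed choice of the batches has the same guarantee.
\end{proof}

\subsection{VC Classes}
Without memory, the weak learner must store the state of its search in the weights. We make it walk down a tree in which every step has a constant chance of passing a hole.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
For large constants $c_3$ and $c_4$, chosen in this order, put
\[
q=\lfloor d/c_3\rfloor,\quad b=\lfloor q/(2\gamma)\rfloor,\quad\Gamma=c_4\gamma^{-4}\ln^2n,\quad L=\left\lfloor\frac{\ln n}{20\ln\Gamma}\right\rfloor,\quad B=60\cdot2^{L+1}\ln n.
\]
Then $b=\Theta(d/\gamma)$ and $L=\Theta(\ln(n)/\lambda)$.

\emph{The distribution.} The domain contains $b$ pairs of blocks, each pair consisting of a left block and a right block. Every block has the following points.
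\begin{itemize}
\item A \emph{tree point} $x_v$ for each binary string $v$ with $1\le|v|\le L$. The point $x_{v0}$ has mass $1/n$ and \emph{rank} $2|v|+1$. The point $x_{v1}$ has mass $10\ln(n)/n$ and rank $2|v|+2$.
\item \emph{Starters} $u_1,\dots,u_{2L}$, where $u_j$ has mass $\Gamma^{2(2L+1-j)}B/n$.
\end{itemize}
A block has mass $O(n^{-3/4}\ln n)$, so the total mass of the blocks is below $1$. We order each block by listing the starters by index and then the tree points by rank, breaking ties in a fixed way.

\emph{The hypotheses.} Each point $x$ of a block defines a sign function $g_x$ on that block.
\begin{itemize}
\item The function $g_{u_j}$ is $-1$ exactly on the starters after $u_j$ and on the tree points of rank at most $j$.
\item The function $g_{x_v}$ is $-1$ exactly on the points $x_w$ such that $v$ is a proper prefix of $w$, and on the points $x_{w0}$ such that $w1$ is a prefix of $v$.
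\end{itemize}
A hypothesis in $\cH$ chooses $q$ \emph{active} pairs and a sign $\sigma$. On each block of an active pair, it equals a constant or some $g_x$. It equals $\sigma$ on all other left blocks and $-\sigma$ on all other right blocks.

On one block this class has constant VC-dimension. Indeed, the suffixes of starters form a chain, the sets of bounded rank form a chain, and the sets of descendants form a laminar family. The sets $\{x_{w0}:w1\text{ is a prefix of }v\}$ shatter no two points: if two points lie in a common such set, then every such set that contains the deeper one also contains the other.

A set shattered by $\cH$ meets at most $2q+1$ left blocks. Otherwise, a balanced labeling of $2q+2$ points from distinct left blocks would need more than $q$ active pairs. The same holds for right blocks. So $\cH$ has VC-dimension $O(q)$, which is at most $d$ for large $c_3$.

\emph{The weak learner.} On a query, it activates the $q$ pairs of largest query mass. It chooses $\sigma$ so that the inactive blocks contribute a nonnegative amount to the mean. Ties are broken in a fixed way. On an active block without query points, it uses the constant $-1$. On any other active block, let $x$ be the last query point in the order. It uses $g_x$ if this function is $+1$ on all query points of the block, and the constant $+1$ otherwise.

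The answer is correct on $x_*$ and on all query points in active pairs. These pairs hold at least a fraction $q/b\ge2\gamma$ of the query mass outside $x_*$. So the answer is always valid.

\emph{The training set.} By Chernoff bounds, the following hold in all blocks with probability $0.99$. Every $x_{v1}$ occurs in $S$. Every tree point occurs at most $60\ln n$ times, so each tree holds at most $B$ examples. The count of every starter is within a factor $2$ of its expectation. Assume these properties.

In each block, let $v_0$ be the empty string. Let $v_t=v_{t-1}0$ if $x_{v_{t-1}0}$ occurs in $S$, and let $v_t=v_{t-1}1$ otherwise. In the second case we call $x_{v_{t-1}0}$ a \emph{hole}. The \emph{path points} $x_{v_1},\dots,x_{v_L}$ all occur in $S$. Directly from the definitions,
\begin{equation}\label{eq:path}
g_{x_{v_t}}\text{ is $+1$ on all starters and on }x_{v_1},\dots,x_{v_t},\text{ and is $-1$ on every hole.}
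\end{equation}

\emph{The draws stay on the path.} Fix a block and the start of a round. Let $n_j$ be the number of earlier rounds in which $g_{u_j}$ was used on the block. Call $j$ \emph{complete} if $e^{2\alpha n_j}\ge\Gamma$. We declare the following points \emph{forbidden} in this round:
\begin{enumerate}
\item[(i)] if some index is incomplete, all points after $u_j$, where $j$ is the first incomplete index;
\item[(ii)] if all indices are complete, all tree points that are not path points;
\item[(iii)] every starter $u_j$ with $j<2L$ and $e^{2\alpha n_j}\ge\Gamma^3$.
\end{enumerate}
The block is \emph{spoiled} once a forbidden point is drawn from it. Until then, only starters and path points are drawn. By Eq.~\eqref{eq:path} and the definition of $g_{u_j}$, an unspoiled active block therefore receives either the constant $-1$ or $g_x$ for a drawn point $x$.

We claim that in an unspoiled block, the forbidden points hold an $O(\ln(n)/\Gamma)$ fraction of the weight of the block. Rounds in which the hypothesis is constant on the block do not affect this fraction.

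For (i), no point after $u_j$ has been drawn so far, so the only nonconstant functions used are $g_{u_1},\dots,g_{u_j}$. All but the last of these are $-1$ on $u_j$. An example after $u_j$ thus weighs at most $e^{2\alpha n_j}<\Gamma$ times as much as a copy of $u_j$. The number of such examples is at most $8\Gamma^{-2}$ times the count of $u_j$. Their share of the weight is at most $8/\Gamma$.

For (ii), let $x_w$ occur in $S$, and let $t$ be the first position where $w$ leaves the path. Call $x_{v_t}$ its \emph{guard}. Since $x_w$ is not a hole, its rank exceeds that of its guard by some $\ell\ge1$. Every $g_{x_{v_\tau}}$ takes the same value on the two points, namely $-1$ for $\tau<t$ and $+1$ for $\tau\ge t$. Exactly $\ell$ of the functions $g_{u_j}$ distinguish them, and each of those is $-1$ on the guard. As all indices are complete, a copy of $x_w$ weighs at most $\Gamma^{-\ell}$ times as much as a copy of its guard. Each guard has at most $2^\ell$ such points $x_w$ for each $\ell$. Their total share is thus at most $60\ln n\sum_{\ell\ge1}(2/\Gamma)^\ell=O(\ln(n)/\Gamma)$.

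For (iii), only $g_{u_j}$ distinguishes $u_j$ from $u_{j+1}$. The total weight of $u_j$ is thus at most $4\Gamma^2e^{-2\alpha n_j}\le4/\Gamma$ times that of $u_{j+1}$. Summing over $j$ gives a share of at most $4/\Gamma$. This proves the claim.

There are $mK=O(b\gamma^{-4}\ln n)$ draws in total. By the claim, the expected number of blocks that are ever spoiled is $O(mK\ln(n)/\Gamma)$. This is at most $b/100$ for large $c_4$.

\emph{The holes are misclassified.} By Lemma~\ref{lem:margin}, with probability at least $3/4$ all training margins are at least $\gamma/16$. Assume this. Consider a pair whose blocks are never spoiled, and let $A$ be the number of rounds in which it is active. In an inactive round, the values on the first starters of its two blocks cancel. Adding the margins of these two points gives $A\ge\gamma K/16\ge2\ln(n)/\gamma$.

In an active round, a hole can receive $+1$ only from some $g_{u_j}$ with $j<2L$. By (iii), the number of such rounds in either block is at most
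\[
2L\left(\frac{3\ln\Gamma}{2\alpha}+1\right)\le\frac{4L\ln\Gamma}\gamma\le\frac{\ln n}{5\gamma}\le\frac A{10}.
\]
So the active rounds contribute a negative total at every hole of the pair. The inactive rounds contribute opposite totals to the two blocks. In at least one of the two blocks, every hole therefore has $f(x)<0$.

\emph{Counting the holes.} Consider again an unconditioned $S\sim\cD^n$. In a given block, reveal for $t=1,\dots,L$ which training examples equal $x_{v_{t-1}0}$. Given the earlier steps, this point is absent with probability at least $(1-2/n)^n\ge1/10$. So the block has fewer than $L/20$ holes with probability at most $e^{-L/80}\le1/200$.

By Markov's inequality, except with probability $1/25$ in addition to the failures above, at most $b/2$ blocks are spoiled or have fewer than $L/20$ holes. At least $b/2$ pairs then contribute error $L/(20n)$ each. The total failure probability is at most $0.01+1/4+1/25<1/2$. Otherwise
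\[
R_\cD(f)\ge\frac{bL}{40n}=\Omega\left(\frac{d\ln n}{\gamma\lambda n}\right).\qedhere
\]
\end{proof}

\section{Conclusion}
We have shown that boosting by resampling generalizes better in the worst case than AdaBoost with reweighting. The error of Sampled Boosting is $(d/\gamma^2+d\ln(n)/\gamma)/n$ up to factors logarithmic in $1/\gamma$ and $\ln n$, and the second term disappears for finite classes. The reason is that a monotone compression scheme with large margins pays only logarithmically for its size.

Some questions remain. What is the exact coefficient of $d\ln(n)/\gamma$? Does Theorem~\ref{thm:lower}(a) hold without memory, or is Sampled Boosting optimal for finite classes when the weak learner is a fixed function of its query? Finally, our analysis needs step sizes that are determined by the draws. It would be interesting to know whether the gain survives when each step size is tuned on the full training set.

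\begin{thebibliography}{99}
\bibitem[Beimel et~al.(2013)]{BNS13} A.~Beimel, K.~Nissim and U.~Stemmer. Characterizing the sample complexity of private learners. \emph{ITCS}, 2013.
\bibitem[Bousquet et~al.(2020)]{BHMZ20} O.~Bousquet, S.~Hanneke, S.~Moran and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\bibitem[Clarkson(1995)]{C95} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.
\bibitem[da~Cunha et~al.(2025)]{dCLR25} A.~da Cunha, K.~G. Larsen and M.~Ritzert. Boosting, voting classifiers and randomized sample compression schemes. \emph{ALT}, 2025. arXiv:2402.02976.
\bibitem[da~Cunha et~al.(2026)]{dCLZ26} A.~da Cunha, K.~G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
\bibitem[Freund and Schapire(1996)]{FS96} Y.~Freund and R.~E. Schapire. Experiments with a new boosting algorithm. \emph{ICML}, 1996.
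\bibitem[Freund and Schapire(1997)]{FS97} Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 1997.
\bibitem[Giles(2008)]{G08} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem[Gr{\o}nlund et~al.(2019)]{GKLMN19} A.~Gr{\o}nlund, L.~Kamma, K.~G. Larsen, A.~Mathiasen and J.~Nelson. Margin-based generalization lower bounds for boosted classifiers. \emph{NeurIPS}, 2019.
\bibitem[Haussler(1995)]{H95} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem[H{\o}gsgaard(2026)]{H26} M.~M. H{\o}gsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
\bibitem[H{\o}gsgaard et~al.(2023)]{HLR23} M.~M. H{\o}gsgaard, K.~G. Larsen and M.~Ritzert. AdaBoost is not an optimal weak to strong learner. \emph{ICML}, 2023.
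\bibitem[Larsen(2023)]{L23} K.~G. Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.
\bibitem[Larsen and Ritzert(2022)]{LR22} K.~G. Larsen and M.~Ritzert. Optimal weak to strong learning. \emph{NeurIPS}, 2022.
\bibitem[Li et~al.(2001)]{LLS01} Y.~Li, P.~M. Long and A.~Srinivasan. Improved bounds on the sample complexity of learning. \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem[Littlestone and Warmuth(1986)]{LW86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem[Sauer(1972)]{S72} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}, 1972.
\bibitem[Schapire et~al.(1998)]{SFBL98} R.~E. Schapire, Y.~Freund, P.~Bartlett and W.~S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. \emph{Ann. Statist.}, 1998.
\bibitem[Talagrand(1994)]{T94} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 1994.
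\end{thebibliography}
\end{document}
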